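# Informant Selection in Green Security Games: A Short Proof of NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the green security game with community engagement, a defender recruits informants and then patrols according to their tips. Huang et al. (AAMAS 2020) showed that selecting optimal informants against level-0 attackers is NP-hard, by analyzing the expected maximum number of reported attacks on a target. We (i) give a shorter proof that compares two attack profiles and evaluates no expectation, and that applies with one defensive resource and any fixed number $n\ge 2$ of identical targets; (ii) show that, when the numbers of targets and resources may grow, the defender's utility can be made exactly a coverage function, which rules out a polynomial-time $(1-1/e+\varepsilon)$-approximation unless P = NP; (iii) adapt a known contraction argument to give a short proof of their single-attacker convergence theorem under a weaker hypothesis.

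## 1 Introduction

Conservation agencies have few rangers and large areas to protect, so advance notice of a poaching attempt is valuable. Local residents can give such notice, but each of them knows only some of the poachers, and an agency can afford to recruit only a few.

Huang et al. [6] modeled this situation as a two-stage security game. Their main complexity result (Theorem 4.2 in [6]) is that the recruitment problem is NP-hard. A covering problem is the natural source of hardness, with informants as sets and attackers as elements. The difficulty is that one patrol must answer all the tips at once, so the value of watching an attacker depends on what the others do. The proof in [6] handles this by expressing the utility through the expected maximum of a multinomial vector, which it studies by induction and coupling.

In this paper, we remove that analysis. A defender with one resource and identical targets wants to cover a most attacked target. She can always do so if she watches every attacker. She cannot if she misses even one, because he may break a tie among the others. This observation is the whole reduction.

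Our second contribution is a construction with many resources in which the utility equals the number of watched attackers. It gives another short proof of NP-hardness, and also hardness of approximation.

Finally, we revisit the convergence of level-$\kappa$ responses for a single attacker (Theorem 5.5 in [6]). A standard estimate for the logit map shortens the proof and removes the number of targets from the hypothesis.

## 2 Related Work and Background

The closest work is [6], which contains the only earlier proof of the hardness theorem that we know of. We keep its encoding of a set system as a social network and its choice of uniformly random attackers and fully reliable informants. Our contribution is the argument that the reduction is correct. Later models of community engagement include strategic informants [12] and community members who patrol [14].

Hardness is familiar in the wider study of the value of information. Krause and Guestrin [8] treat observation selection in graphical models, and Chen and Waggoner [3] realize set functions as values of signals in decision problems. Ye et al. [15] reduce set cover to data source selection, and Berker et al. [2] reduce maximum coverage exactly to computing the value of perfect information. These results concern other models and are not used here. The tie-breaking attacker is the classical pivotal voter of Penrose [11] and Banzhaf [1].

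Attackers in the model follow the quantal response (QR) rule [9], whose Lipschitz properties are studied in [5, 10]. Wang [13] gives a Euclidean contraction criterion for logit maps with affine payoffs, from which the convergence theorem of [6] already follows. Our proof of Theorem 5.1 carries out his argument in the $\ell_1$ norm, and we claim no novelty for that method.

We use two published complexity results. In both, the input is a finite set $Y$, a family $(S_u)_{u\in X}$ of subsets of $Y$, and an integer $k$.

- **Set cover** [7]. It is NP-complete to decide whether at most $k$ of the sets have union $Y$.
- **Maximum coverage** [4]. Unless P = NP, for no fixed $\varepsilon>0$ can a polynomial-time algorithm always find at most $k$ sets whose union has at least $1-1/e+\varepsilon$ times the largest possible size.

The main theorem needs only the first.

## 3 Model

We recall the game of [6]. There is a set $T=\{1,\dots,n\}$ of targets, and the defender can cover at most $r$ of them. Each attack on target $i$ pays her $R_i^d>0$ if $i$ is covered and $P_i^d<0$ otherwise. The attacker's payoffs in these two cases are $P_i^a<0$ and $R_i^a>0$. The defender's utility is the sum of her payoffs over all attacks.

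A bipartite graph $(X,Y,E)$ joins potential informants $X$ to potential attackers $Y$. Independently of the others, attacker $v$ attacks with probability $p_v$ and draws his target from a distribution $\mathbf q$. If he attacks, a recruited neighbor $u$ reports him and his target with probability $w_{uv}$.

The defender first recruits a set $U\subseteq X$ with $|U|\le k$. We write $V(U)\subseteq Y$ for the set of neighbors of $U$. She then sees the tips $\mathbf V$ and chooses, possibly at random, which targets to cover. The vector of coverage probabilities is $\mathbf x(\mathbf V)$. With no tip, she uses a routine patrol $\mathbf x_0$.

An attacker who believes the coverage probabilities to be $\mathbf x'$ uses the distribution
$$
\mathsf{QR}(\mathbf x')=\sigma\Big(\big(\lambda[R_i^a-x_i'(R_i^a-P_i^a)]\big)_{i\in T}\Big),
\qquad \sigma(\mathbf y)_i=\frac{e^{y_i}}{\sum_j e^{y_j}},
$$
where $\lambda\ge0$ is a parameter of the game. For $\lambda=0$ this distribution is uniform, whatever the belief.

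### 3.1 Level-$\kappa$ Response Model

A level-0 attacker uses $\mathbf q^0=\mathsf{QR}(\mathbf x_0)$. Let $\hat{\mathbf x}(\mathbf q)$ be the defender's coverage vector averaged over the tips when attackers use $\mathbf q$, and put $g(\mathbf q)=\mathsf{QR}(\hat{\mathbf x}(\mathbf q))$. Higher levels are defined by $\mathbf q^{\kappa+1}=g(\mathbf q^\kappa)$. A level-$\infty$ strategy is a fixed point of $g$.

Against level-0 attackers, $\mathbf x_0$ is taken to be optimal against a QR attacker in the game without informants. We write $\mathsf{DefEU}(U)$ for the defender's expected utility when she recruits $U$ and responds optimally to tips. The *informant selection problem* asks for a set $U$ with $|U|\le k$ that maximizes $\mathsf{DefEU}(U)$.

## 4 Defending against Level-0 Attackers

In this section, all games have $\lambda=0$, all $p_v=1$, and $w_{uv}=1$ on every edge. We call such games *basic*. In a basic game, the *attack profile* $a\in T^Y$, which lists each attacker's target, is uniformly distributed. The tips are exactly the restriction of $a$ to $V(U)$.

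### 4.1 Complexity Results

**Theorem 4.1.** *Informant selection against level-0 attackers is NP-hard. This holds even for basic games with $r=1$, any fixed number $n\ge2$ of targets, and any fixed payoffs that are the same at all targets.*

The proof, in Appendix A, shows that $U$ is as good as full knowledge of the attack profile exactly when $V(U)=Y$.

**Remark 4.2.** The proof in [6] also uses basic games with one resource and identical targets. It writes $\mathsf{DefEU}(U)$ as an increasing affine function of $h(|V(U)|)$, where
$$h(m)=\mathbb E\big[\max_i N_i\big]-m/n$$
and $N_i$ counts how many of $m$ uniform attackers choose target $i$. It then argues by induction and coupling that $h(m+1)\ge h(m)$.

The conclusion drawn there, that optimal sets maximize $|V(U)|$, calls for a strict inequality, which takes some further care. Indeed $h(1)=h(2)$ for every $n$, and also $h(3)=h(4)=3/4$ for $n=2$. Our proof uses neither the formula for the utility nor the monotonicity of $h$. It needs just one strict inequality, and a single pair of profiles supplies it.

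### 4.2 Approximating the Optimal Set of Informants

With more resources, the tips no longer compete for the same patrol, and each attacker can be accounted for separately.

**Proposition 4.3.** *In a basic game with $r=|Y|\ge1$, $n=2|Y|$, all rewards $1$ and all penalties $-1$, we have $\mathsf{DefEU}(U)=|V(U)|$ for every $U$. Hence, unless P = NP, informant selection in these games has no polynomial-time $(1-1/e+\varepsilon)$-approximation for any fixed $\varepsilon>0$.*

Here a watched attacker is always caught, and any other attacker is caught half of the time. Appendix B gives the proof.

## 5 Defending against Level-$\infty$ Attackers

Fix the defender's strategies and suppose there is a single attacker. As in [6], the tip $\mathbf V_j$ naming target $j$ arrives with probability $wq_j$, where $w\in[0,1]$ is the probability of a tip. Thus
$$
\hat{\mathbf x}(\mathbf q)=(1-w)\mathbf x_0+w\sum_j q_j\,\mathbf x(\mathbf V_j). \tag{1}
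$$
Define $A_{ij}=\lambda(R_i^a-P_i^a)\,x_i(\mathbf V_j)$ and $\beta=\max_{i,j}A_{ij}$.

**Theorem 5.1.** *With a single attacker, if $w\beta<2$, then there is a unique level-$\infty$ strategy, and $\mathbf q^\kappa$ converges to it.*

The proof is in Appendix C. The hypothesis of Theorem 5.5 in [6] amounts to $\beta<1/n$, so that theorem is a special case.

**Remark 5.2.** In Example H.1 of [6], $n=2$, $w=1/2$ and $\beta=1.4\lambda$. The original condition gives convergence for $\lambda<5/14$, while Theorem 5.1 gives it for $\lambda<20/7\approx2.86$. That example reports oscillation at $\lambda=3$.

## 6 Discussion and Conclusion

Informant selection is NP-hard with one resource and two identical targets because any attacker can decide which target is best to cover. To establish this, it is enough to know when the defender matches a fully informed one. Her utility never has to be computed.

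This argument concerns exact optimization. Our approximation bound uses growing numbers of targets and resources, and we make no claim about approximation with one resource and identical targets.

# Appendix

## A Proof of Theorem 4.1

*Proof.* Take a set cover instance $(Y,(S_u)_{u\in X},k)$. We may assume that $|Y|$ is odd: otherwise, add a new element and its singleton set, and increase $k$ by one. Form the basic game with budget $k$, one resource and $n$ identical targets in which informant $u$ is adjacent to the attackers in $S_u$. Then $V(U)=\bigcup_{u\in U}S_u$.

At any attack profile, the defender's best actions are exactly those that cover a most attacked target. Let $B$ be the expected utility of taking a best action at every profile. All profiles have positive probability. So $\mathsf{DefEU}(U)\le B$, with equality if and only if the tips let her take a best action with certainty at every profile.

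- If $V(U)=Y$, the tips reveal the profile, so $\mathsf{DefEU}(U)=B$.
- If some attacker $v$ is outside $V(U)$, split the other attackers evenly between targets 1 and 2, and let $v$ attack either 1 or 2. These two profiles give the same tips. The only best action is to cover target 1 in the first and target 2 in the second, so $\mathsf{DefEU}(U)<B$.

Therefore, if a cover by at most $k$ sets exists, every optimal $U$ is such a cover. Computing an optimal $U$ and checking whether $V(U)=Y$ decides set cover. ∎

## B Proof of Proposition 4.3

*Proof.* An attacker in $V(U)$ contributes at most $1$ to the defender's utility. The target of any other attacker is uniform and independent of the tips, and hence of the covered set. It is covered with probability at most $r/n=1/2$, so his expected contribution is at most $0$.

The defender attains all these bounds at once by covering the reported targets, of which there are at most $|Y|=r$, together with enough others to make exactly $r$. If $V(U)=\emptyset$, the routine patrol attains them, since an optimal patrol against a uniform attacker uses all $r$ resources. Thus $\mathsf{DefEU}(U)=|V(U)|$.

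Given a maximum coverage instance, join each $u$ to the elements of $S_u$. The two problems then have the same feasible sets and the same objective, so the bound of [4] applies. ∎

## C Proof of Theorem 5.1

*Proof.* Put $\rho=w\beta/2<1$. By (1), $g(\mathbf q)=\sigma(\mathbf c-wA\mathbf q)$ for a vector $\mathbf c$ that does not depend on $\mathbf q$. Adding the same number to all coordinates of its argument does not change $\sigma$. So on the probability simplex,
$$g(\mathbf q)=\sigma(\mathbf c+W\mathbf q),\qquad W_{ij}=\rho-wA_{ij}\in[-\rho,\rho].$$

Given distributions $\mathbf q$ and $\mathbf q'$, let $\mathbf z=W(\mathbf q'-\mathbf q)$, so that $|z_i|\le\rho\|\mathbf q'-\mathbf q\|_1$ for all $i$. The path $\pi(t)=\sigma(\mathbf c+W\mathbf q+t\mathbf z)$, $0\le t\le1$, runs from $g(\mathbf q)$ to $g(\mathbf q')$. Its derivative is $\dot\pi_i=\pi_i(z_i-\bar z)$, where $\bar z=\sum_j\pi_jz_j$. By the Cauchy–Schwarz inequality,
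$$
\|\dot\pi\|_1=\sum_i\pi_i|z_i-\bar z|
\le\Big(\sum_i\pi_iz_i^2-\bar z^2\Big)^{1/2}
\le\rho\|\mathbf q'-\mathbf q\|_1 .
$$
Integrating over $t$ gives $\|g(\mathbf q')-g(\mathbf q)\|_1\le\rho\|\mathbf q'-\mathbf q\|_1$. Hence $g$ is a contraction of the simplex. By Banach's fixed-point theorem, it has a unique fixed point, and its iterates converge to that point. ∎
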